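\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[T1]{fontenc}

\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{On exactly representative training \\ under unequal probability sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A training-test split of a probability sample is representative if the expected prediction for any unit, by any algorithm, is the same whether the unit is in the test set or outside the sample. Such splits are known for simple random and Poisson sampling. We ask when one exists for a sample of fixed size $n$ drawn with unequal probabilities. Under rejective, Sampford and Pareto sampling, ordinary random splitting fails in general, and so does every way of leaving one unit out. Leaving two units out can succeed: all rejective designs with weight ratio at most $\kappa>1$ admit a representative split with test size $m$ if and only if $2\le m\le n/\kappa$. The split is explicit, and it makes the unweighted test error exactly unbiased for the out-of-sample error, for every algorithm and loss. For a given rejective or Sampford design, at any sampling fraction, we give a necessary and a sufficient condition for such a self-weighting split, which differ by $O(\sqrt{\kappa n\log n})$ sample units.
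\end{abstract}

\section{Introduction}

A Machine Learning (ML) algorithm is usually judged by its errors on a test set held out from training. In a finite population, the errors that matter are those of the units outside the sample. Whether the former can stand for the latter depends on how the sample was drawn and how it was split.

Sanguiao-Sande and Zhang (2021) and Zhang et al. (2025) base inference on the joint distribution of sampling and splitting, called the $pq$-design. They obtain unbiased estimators by weighting the test errors according to the inclusion probabilities of the test set given the training set. These probabilities generally change with the training set and can be hard to compute.

Zhang et al. (2026) introduce \emph{representative training}, and show that it holds for all algorithms precisely when these probabilities do not depend on the training set. They verify this for simple random sampling without replacement (SRS) split by SRS, and for Poisson sampling split by Bernoulli sampling. For fixed-size designs with unequal probabilities, they suggest that an equal-probability split is approximately representative if the sampling fraction is negligible.

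Another approach is to partition the population. Building on Lu et al. (2025), An et al. (2026) characterise the designs under which random population folds are conditionally independent. These include rejective sampling, and exact unbiasedness follows on weighting by inclusion probabilities conditional on the folds. Ria\~no (2026) studies the variance due to a single SRS split. Neither line of work concerns the existence of representative splits.

Closer to our construction is the inverse sampling of Hinkins et al. (1997) and Rao et al. (2003), where a complex sample is subsampled so as to obtain an SRS. Our requirement differs because it is conditional on the units that are \emph{not} subsampled, on which the algorithm has been trained.

To our knowledge, it has not been asked whether a given fixed-size unequal probability design admits any exactly representative split. We answer three questions for the rejective, Sampford and Pareto designs: (i) what such a split must look like, (ii) which test sizes are possible when only the ratio of the largest to the smallest weight is known, and how the split can then be drawn, and (iii) how large the test set can be for given weights.

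Section \ref{sec:rt} deals with (i), and Section \ref{sec:exist} with (ii) and (iii). Section \ref{sec:ill} gives an exact illustration, and Section \ref{sec:final} concludes. All proofs are in Appendix \ref{app:proof}.

\section{Representative training at fixed sample size} \label{sec:rt}

Let $s\sim p(s)$ be a sample of fixed size $n$ from $U=\{1,\ldots,N\}$, with inclusion probabilities $0<\pi_i<1$, and let $R=U\setminus s$. A \emph{split} is a $q$-design that divides $s$ into a training set $s_1$ and a test set $s_2$ of fixed size $m$, where $1\le m<n$. It may use frame information and auxiliary randomisation, but not the outcomes $y_i$. Write
\[
r=N-n,\qquad n_1=n-m,\qquad N_1=N-n_1=r+m,\qquad c=m/N_1 .
\]
We use $x_+$ and $x_-$ for the positive and negative parts of $x$, and $(x)_j=x(x-1)\cdots(x-j+1)$.

Our main interest is in the designs
\begin{equation}\label{class}
p(s)\propto\Big(\prod_{i\in s}w_i\Big)\sum_{i\in s}a_i,\qquad a_i=\int\frac{\Lambda(dt)}{1+tw_i},
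\end{equation}
where the \emph{weights} $w_i$ are positive and $\Lambda$ is a non-zero finite measure on $[0,\infty)$. A point mass at $0$ gives rejective, or conditional Poisson, sampling (H\'ajek, 1964). A point mass at $1$ with $w_i=\pi_i/(1-\pi_i)$ gives the design of Sampford (1967). The density $t^{n-1}\prod_{j\in U}(1+tw_j)^{-1}$ gives Pareto sampling (Ros\'en, 1997). See Bondesson et al. (2006) for this common form.

Rescaling the weights only changes $\Lambda$. We therefore take $\min_i w_i=1$, and let $\kappa>1$ be an upper bound of the weights. Notice that $a_iw_i$ is strictly increasing in $w_i$, and that $a_i/a_j\le\kappa$.

\subsection{Representative and self-weighting splits}

\paragraph{Definition} A split is \emph{representative} if there are constants $c_i$ such that
\begin{equation}\label{RT}
\Pr(i\in s_2\mid s_1)=c_i\qquad\text{for every possible $s_1$ and every $i\notin s_1$}.
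\end{equation}
It is \emph{self-weighting} if \eqref{RT} holds with $c_i=c$ for all $i$.

\bigskip
By Lemma 1 of Zhang et al. (2026), condition \eqref{RT} is equivalent to
\[
E_{pq}\big(\mu(x_i,s_1)\mid i\in s_2\big)=E_{pq}\big(\mu(x_i,s_1)\mid i\notin s\big)
\]
for all units $i$ and all predictors $\mu(x,s_1)$ trained on $s_1$. Under a self-weighting split, the analysis needs no inclusion probabilities at all.

\begin{lemma}\label{lem:use}
Given a self-weighting split and any quantities $e_i(s_1)$, we have
\[
E\Big(\frac1m\sum_{i\in s_2}e_i(s_1)\;\Big|\; s_1\Big)=E\Big(\frac1r\sum_{i\in R}e_i(s_1)\;\Big|\; s_1\Big).
\]
\end{lemma}

For instance, the plain test accuracy of any classifier trained on $s_1$, deterministic or randomised, is unbiased for its out-of-sample accuracy. Likewise,
\begin{equation}\label{est}
\hat Y=\sum_{i\in s}y_i+E_q\Big(\sum_{i\in R}\mu(x_i,s_1)-\frac rm\sum_{i\in s_2}\{\mu(x_i,s_1)-y_i\}\;\Big|\; s\Big)
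\end{equation}
is unbiased for the population total. This is the out-of-bag tuned estimator that Zhang et al. (2026) give for SRS. The unequal probabilities now enter only through the split.

\subsection{Necessary conditions}

The definition allows $N$ different constants $c_i$. If every sample of size $n$ is possible, as in \eqref{class}, almost none of this freedom can be used. Denote by $\pi_{(1)}\le\cdots\le\pi_{(N)}$ the ordered inclusion probabilities.

\begin{proposition}\label{prop:rigid}
Suppose $N\ge 2n-1$ and $p(s)>0$ for all $s$ of size $n$. For any representative split, there is a value $\bar c>0$ such that at most $m$ units have $c_i>\bar c$ and at most $m$ units have $c_i<\bar c$. All other units satisfy
\begin{equation}\label{odds}
\Pr(i\in s_2\mid i\in s)=\frac{\bar c}{1-\bar c}\cdot\frac{1-\pi_i}{\pi_i}.
\end{equation}
Moreover,
\begin{equation}\label{upper}
m\le \frac{r\,\pi_{(m+1)}}{1-\pi_{(N)}} .
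\end{equation}
\end{proposition}

By \eqref{odds}, the test set must favour the units that were least likely to be sampled. In particular, an SRS split, such as one fold of ordinary cross-validation, is not representative unless $N-2m$ of the $\pi_i$ coincide. Two other natural choices are ruled out as well.

\begin{coro}\label{cor:loo}
Under a design \eqref{class}, suppose $U$ contains $n+2$ disjoint pairs of units with unequal weights within each pair. Then no split with $m=1$ is representative. Nor is there a split, for any $m$, such that $s_2$ is an SRS from $U\setminus s_1$ given $s_1$.
\end{coro}

These restrictions come from the design and not from the $\pi_i$ alone. If one is free to choose the design, take $\gamma$ such that $\sum_i(\pi_i-\gamma)_+/(1-\gamma)=n_1$. Draw $s_1$ of size $n_1$ with these summands as inclusion probabilities. Then draw $s_2$ from $U\setminus s_1$ with probabilities $c_i=\min(\pi_i,\gamma)$, which sum to $m$ over $U\setminus s_1$. This yields the prescribed $\pi_i$ and satisfies \eqref{RT}. It is the mechanism of the generalised Midzuno method (Deville and Till\'e, 1998). Below, the design is given and only the split can be chosen.

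\section{Existence of representative training} \label{sec:exist}

\subsection{Marking and mixing}

We begin with the familiar acceptance-rejection device. Under rejective sampling, \emph{mark} each $i\in s$ independently with probability $1/w_i$. Let $S$ be the marked set, $M=|S|$, and $D=s\setminus S$. Then
\begin{equation}\label{mark}
\Pr(D,S)\propto\prod_{i\in D}(w_i-1),
\end{equation}
so that $S$ is an SRS from $U\setminus D$ given $D$. When $M\ge m$, the \emph{marking rule} takes $s_2$ by SRS from $S$. On that event, $s_2$ is an SRS from $U\setminus s_1$ given $s_1$.

The whole difficulty lies in the event $M<m$. By Corollary \ref{cor:loo}, no rule can in general deliver an SRS every time. The imbalance caused by this event has to be cancelled by changing how other samples are split. The following reduction helps.

\begin{lemma}\label{lem:mix}
Fix $N$, $n$ and $m$.
\begin{enumerate}[label=(\alph*),leftmargin=9mm,itemsep=0pt]
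\item A mixture of designs that admit self-weighting splits admits one too.
\item A rejective design with weights in $[1,\kappa]$ is a mixture of rejective designs with weights in $\{1,\kappa\}$.
\item A design \eqref{class} admits a self-weighting split if, for every $i_0\in U$, the rejective design of size $n-1$ on $U\setminus\{i_0\}$ with the same weights admits one with test size $m$.
\end{enumerate}
\end{lemma}

\subsection{Designs with a bounded weight ratio} \label{sec:ratio}

\begin{proposition}\label{prop:main}
Fix $\kappa>1$ and $1\le m<n$. The following are equivalent, where the designs range over all population sizes $N>n$.
\begin{enumerate}[label=(\alph*),leftmargin=9mm,itemsep=0pt]
\item Every rejective design of size $n$ with weights in $[1,\kappa]$ admits a representative split with test size $m$.
\item Every such design admits a self-weighting split with test size $m$.
\item $2\le m\le n/\kappa$.
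\end{enumerate}
Every design \eqref{class} admits a self-weighting split if $2\le m\le (n-1)/\kappa$.
\end{proposition}

Given a rejective sample $s$, the split is drawn as follows.
\begin{enumerate}[leftmargin=7mm,itemsep=2pt]
\item Let $\beta_i=(\kappa-w_i)/(\kappa-1)$. Independently, label each $i\notin s$ \emph{light} with probability $\beta_i$, and each $i\in s$ light with probability $\beta_i/w_i$. The other units are \emph{heavy}. Let $L$ and $H$ be the numbers of light and heavy units in $U$, and let $K$ be the number of light units in $s$.
\item Mark the light sample units, and mark each heavy sample unit with probability $1/\kappa$. Overall, $i\in s$ is marked with probability $1/w_i$.
\item If $M<m$, take $s_1$ by SRS from the heavy sample units and stop. Otherwise apply the marking rule, and let $k$ be the number of light units in $s_1$.
\item If $k\le1$, $1\le K\le m$ and $H_1=H-n_1\ge1$, make one exchange with probability $\gamma_k(K)$. For $k=1$, exchange the light training unit with a random heavy test unit. For $k=0$, exchange a random training unit with a random light test unit.
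\end{enumerate}
With $B\sim\text{Binomial}(n,1/\kappa)$, the exchange probabilities are
\begin{equation}\label{gamma}
\gamma_1(K)=\frac{\sigma\,v(K)_+}{E(B-m)_+},\qquad
\gamma_0(K)=\frac{\sigma\,K\,v(K)_-}{(m+1-K)\Pr(B\ge m)},
\end{equation}
where
\begin{gather*}
v(K)=\frac{(m+1-K)\{2(K-1)+z(m-K)\}}{m(m-1)},\qquad z=1-\frac{(L-2)_+}{H_1},\\
\sigma=N_*\sum_{j=1}^m j\Pr(B=m-j)\frac{(H_1)_j}{(N_1)_{j+1}},\qquad N_*=\max(N_1-1,\,H_1+1).
\end{gather*}
For the other designs \eqref{class}, one first puts a sample unit in $s_1$, chosen with probability proportional to $a_i$, and then applies these steps to the remaining sample and population.

Away from the boundary $m=n/\kappa$, the correction is rarely needed.

\begin{coro}\label{cor:rare}
Under rejective sampling with $2\le m\le(1-\epsilon)n/\kappa$, where $0<\epsilon<1$, the split above departs from the marking rule with probability at most $4m\exp\{-\epsilon^2n/(2\kappa)\}$.
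\end{coro}

\subsection{The threshold of a given design}

The bound $n/\kappa$ is forced by populations in which a few units have small weights and the rest have large ones. Size measures are often skewed the other way, and a larger test set is then possible. Let
\[
\lambda(m)=\sum_{i\in U}\frac{m w_i}{m w_i+r}.
\]
This is the expected size of the Poisson design with odds proportional to $w_i$ whose smallest inclusion probability is $c$. It is increasing in $m$, and the threshold is essentially the point at which it reaches $n$.

\begin{proposition}\label{prop:given}
Let $m\ge2$. A design \eqref{class} admits a self-weighting split with test size $m$ if
\begin{equation}\label{suff}
\lambda(m)\le n-1-8\sqrt{\kappa\, n\log n}.
\end{equation}
A rejective or Sampford design admits none if $\lambda(m)\ge n+1$.
\end{proposition}

There is no condition on the sampling fraction. The negative statement only uses the evident requirement $\min_i\pi_i\ge c$. Thus, once $m\ge2$, this single inequality nearly decides whether the equations \eqref{RT} with $c_i=c$ can be solved for all training sets at once.

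When the sampling fraction is small, Proposition \ref{prop:rigid} extends the threshold to all representative splits. Let $\bar w$ be the mean weight and $w_{(n)}$ the $n$th smallest weight.

\begin{coro}\label{cor:small}
Consider designs \eqref{class} with $\kappa$ bounded, $n\to\infty$ and $n/N\to0$, and fix $\epsilon>0$. Eventually, a self-weighting split exists for all $2\le m\le(1-\epsilon)n/\bar w$, and no representative split exists for any $m\ge(1+\epsilon)n\,w_{(n)}/\bar w$.
\end{coro}

Unless the smallest weights are isolated, $w_{(n)}\to1$. The largest representative test fraction is then asymptotically the ratio of the minimum weight to the mean weight.

\section{Illustration} \label{sec:ill}

The following case lies on the boundary $m=n/\kappa$ and can be checked by hand.

\begin{example}\label{ex}
Let $U$ have four light units of weight 1 and four heavy units of weight 2. Draw a rejective sample of size $n=4$, and let $m=2$. Under an SRS split, a heavy unit outside $s_1$ enters $s_2$ with probability $6/13$ if both training units are heavy, and $16/41$ if both are light. So the SRS split is not representative. Under the split of Section \ref{sec:ratio}, shown in Table \ref{tab}, every unit outside $s_1$ enters $s_2$ with probability $1/3$, whatever $s_1$ is. See Appendix \ref{app:ex} for the calculation.
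\end{example}

\begin{table}[ht]
\centering
\caption{Probability of $k$ light training units, given $K$ light sample units. Within each weight class the training units are chosen by SRS.}
\begin{tabular}{lccccc}\toprule
& $K=0$ & $K=1$ & $K=2$ & $K=3$ & $K=4$\\ \midrule
$k=0$ & 1 & 13/16 & 7/12 & 0 & 0\\
$k=1$ & 0 & 3/16 & 3/8 & 3/4 & 0\\
$k=2$ & 0 & 0 & 1/24 & 1/4 & 1\\ \bottomrule
\end{tabular}\label{tab}
\end{table}

\section{Summary of findings and future research} \label{sec:final}

Representative training can hold exactly under rejective, Sampford and Pareto sampling, at any sampling fraction. In general it requires at least two test units, chosen with probabilities inversely proportional to their inclusion odds, and the smallest inclusion probabilities limit the size of the test set. For the splits obtained here, the unweighted SRS formulae for out-of-bag tuning and test accuracy are exactly unbiased. Splitting independently within strata extends representative training to the stratified versions of these designs.

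Several questions remain. The split of Proposition \ref{prop:main} is explicit, whereas Proposition \ref{prop:given} is proved by duality and gives no efficient algorithm. We do not know the true order of the margin needed in \eqref{suff}. We have kept the test size fixed, and a random test size might escape the restrictions of Proposition \ref{prop:rigid}. Finally, our results concern bias. The variance of \eqref{est}, and the choice among self-weighting splits that minimises it, are left for future study.

\appendix
\section{Proofs} \label{app:proof}

Lemma \ref{lem:use}.
\begin{proof}
Given $s_1$, each $i\notin s_1$ is in $s_2$ with probability $m/N_1$ and in $R$ with probability $r/N_1$. Both sides equal $N_1^{-1}\sum_{i\notin s_1}e_i(s_1)$.
\end{proof}

\noindent Proposition \ref{prop:rigid}.
\begin{proof}
Summing \eqref{RT} gives $\sum_{i\notin s_1}c_i=m$. Hence the average of $c_i$ over $s_1$ has the same value $\bar c$ for every possible $s_1$. Let $U_+=\{i:c_i>\bar c\}$ and $U_-=\{i:c_i<\bar c\}$. Every set of size $n$ contains a possible $s_1$, so $|U_-|\le n-1$ and $|U\setminus U_-|\ge n$. If $|U_+|>m$, there is a sample within $U\setminus U_-$ containing at least $m+1$ units of $U_+$. Each of its subsets of size $n-m$ has average above $\bar c$, a contradiction. Thus $|U_+|\le m$, and likewise $|U_-|\le m$.

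Next, $\Pr(i\in s_2)=c_i\Pr(i\notin s_1)$ and $1-\pi_i=(1-c_i)\Pr(i\notin s_1)$. This gives \eqref{odds}, as well as $c_i\le\pi_i$. Of the $r+m$ terms in $\sum_{i\notin s_1}c_i$, the $m$ largest are at most $\pi_{(N)}$ and the others are at most $\bar c$. So $m\le m\pi_{(N)}+r\bar c$, and in particular $\bar c>0$. One of the $m+1$ units with the smallest $\pi_i$ is outside $U_-$. Hence $\bar c\le\pi_{(m+1)}$, and \eqref{upper} follows.
\end{proof}

\noindent Corollary \ref{cor:loo}.
\begin{proof}
Suppose a split with $m=1$ is representative. By Proposition \ref{prop:rigid}, there are $n$ disjoint pairs $(i_l,j_l)$ with $w_{i_l}>w_{j_l}$ and $c_{i_l}=c_{j_l}=\bar c$. Consider the $2^n$ samples that take one unit from each pair, and sum $p(s)$ over them with a factor $-1$ for each $j_l$ taken. Such alternating sums are standard for combinatorial designs (Graver and Jurkat, 1973).

For these samples, $p(s)=\bar c\sum_{i\in s}\Pr(s_1=s\setminus\{i\})$. Each term ignores the choice made in one pair, so the alternating sum is zero. But by \eqref{class} it is a positive multiple of
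\[
\sum_{l=1}^n(a_{i_l}w_{i_l}-a_{j_l}w_{j_l})\prod_{l'\ne l}(w_{i_{l'}}-w_{j_{l'}})>0 .
\]
Finally, if $s_2$ were an SRS from $U\setminus s_1$ given $s_1$, moving $m-1$ random test units to $s_1$ would give a self-weighting split with test size 1.
\end{proof}

\noindent Lemma \ref{lem:mix}.
\begin{proof}
(a) Mix the joint distributions of $(s_1,s_2)$. The probability of $i\in s_2$ is $c$ given $s_1\not\ni i$ and the component, hence also given $s_1$ alone.

(b) Let $W_i$ be independent, equal to $1$ with probability $\beta_i$ and to $\kappa$ otherwise. Then $E(W_i)=w_i$ and $\prod_{i\in s}w_i=E\prod_{i\in s}W_i$, which is the required mixture after normalisation. Step 1 of the split draws the component from its conditional distribution given $s$.

(c) Choose $i_0\in s$ with probability proportional to $a_{i_0}$. Given $i_0$, the rest of $s$ is a rejective sample of size $n-1$ from $U\setminus\{i_0\}$. Split it and add $i_0$ to the training set. Since $r$ is unchanged, so is $c$, and (a) applies.
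\end{proof}

\noindent Proposition \ref{prop:main}.
\begin{proof}
Clearly (b) implies (a). The last statement follows from (c)$\Rightarrow$(b) and Lemma \ref{lem:mix}(c).

\medskip\noindent\emph{(a) implies (c).} Corollary \ref{cor:loo} excludes $m=1$. For the upper bound, delete a random unit from $s$, leaving a set $A$. Given $A$, the deleted unit is $i\notin A$ with probability $p(A\cup\{i\})/\sum_{j\notin A}p(A\cup\{j\})$. Unconditionally, it is $i$ with probability $\pi_i/n$. Hence, under \eqref{class} with $N\bar w>n\kappa$,
\begin{equation}\label{pibound}
\pi_i\le C_n\frac{n w_i}{N\bar w-n\kappa},
\end{equation}
where $C_n=1$ for rejective sampling and $C_n=1+\kappa/(n-1)$ in general. Take a rejective design with $m+1$ weights equal to $1$ and the others equal to $\kappa$, and let $N\to\infty$. Then \eqref{upper} and \eqref{pibound} give $m\le n/\kappa$.

\medskip\noindent\emph{(c) implies (b).} By Lemma \ref{lem:mix}, we may condition on the labels. Put $\theta=1/\kappa$. We use unnormalised probabilities, or \emph{masses}, such that a sample with $K$ light units has mass $\theta^K$.

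The split treats units with the same label symmetrically, and $|s_2|=cN_1$. It is therefore self-weighting if, for each possible number $k$ of light training units,
\begin{equation}\label{mean}
E(K\mid k)=x_k,\qquad\text{where } x_k=k+c(L-k).
\end{equation}

\emph{The event $M\ge m$.} A pair $(D,S)$ with $|S|=j$ and $D$ all heavy has mass $\theta^j(1-\theta)^{n-j}$. So the marking rule gives each pair $(s_1,s_2)$ the mass
\[
f_k=\sum_{j=m}^n\binom{n_1-k}{n-j}\binom jm^{-1}\theta^j(1-\theta)^{n-j},
\]
which does not depend on $s_2$. Let $\nu_k(K)$ be the total of these masses for given $k$ and $K$. Then $K$ has mean $x_k$ under $\nu_k$.

If $L=0$, then \eqref{mean} is trivial. If $H\le n_1$, then $M\ge K\ge m$ always and \eqref{mean} holds. So let $L\ge1$ and $H_1\ge1$, and note that $N_1=L+H_1$. From $\binom nj\binom jm=\binom nm\binom{n_1}{n-j}$ and $\binom{n_1-1}{n-j}=\frac{j-m}{n_1}\binom{n_1}{n-j}$, we get
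\[
\binom nm f_0=\Pr(B\ge m),\qquad n_1\binom nm f_1=E(B-m)_+ .
\]
Put $Z=\binom H{n_1}\binom{N_1}m\big/\binom nm$. Counting the pairs $(s_1,s_2)$ gives
\begin{equation}\label{nu}
\sum_K\nu_1(K)=\frac{ZL\,E(B-m)_+}{H_1+1},\qquad
\nu_1(K)=\frac{K\,E(B-m)_+}{(m+1-K)\Pr(B\ge m)}\,\nu_0(K),
\end{equation}
the latter for $1\le K\le m$.

\emph{The event $M<m$.} For $1\le j\le m$, the event $M=m-j$ has mass
\[
\omega_j=\binom H{n_1+j}\binom{N_1-j}{m-j}\theta^{m-j}(1-\theta)^{n_1+j}=Z\Pr(B=m-j)\frac{(H_1)_j}{(N_1)_j}.
\]
On this event $k=0$, and $K$ has mean $(m-j)L/(N_1-j)=x_0-(1-c)jL/(N_1-j)$. Thus, after Step 3, condition \eqref{mean} can fail only at $k=0$. There the mass-weighted sum of $K-x_0$ is $-(1-c)\delta$, where
\begin{equation}\label{delta}
\delta=\sum_{j=1}^m\frac{jL\,\omega_j}{N_1-j}=\frac{ZL\sigma}{N_*}.
\end{equation}

\emph{The exchange.} Fix $s_1$ with $k=1$. Its complement has $L-1$ light and $H_1+1$ heavy units. Give a pair of these units the score $0$ if both are light, $1$ if one is light, and $z$ if both are heavy. Then $v(K)$ is the average score of the pairs within $s_2$. In particular $v\le1$ and $v(m+1)=0$.

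If $L\ge2$, the pairs containing a given light unit have total score $H_1+1$. Those containing a given heavy unit have total score $L-1+H_1z=H_1+1$ as well. Hence the sum of $v$ over the test sets containing a given unit is the same for all units, and the average of $v$ over all test sets is $\bar v=(H_1+1)/N_*$. Both statements also hold for $L=1$, where $v=1$.

It follows, using \eqref{nu} and \eqref{delta}, that the signed mass
\[
\xi(K)=\frac{\sigma}{E(B-m)_+}\,v(K)\,\nu_1(K)
\]
is supported on $1\le K\le m$ and satisfies
\[
\sum_K\xi(K)(K-x_1)=0,\qquad \sum_K\xi(K)=\delta .
\]
By \eqref{gamma} and \eqref{nu}, $\xi=\gamma_1\nu_1-\gamma_0\nu_0$. So Step 4 moves the net mass $\xi(K)$ from $k=1$ to $k=0$. This preserves \eqref{mean} at $k=1$. At $k=0$ it adds $\sum_K\xi(K)(K-x_0)=(x_1-x_0)\delta=(1-c)\delta$, which cancels the shortfall. It remains to check that $\gamma_1$ and $\gamma_0$ are at most 1.

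\emph{The bound on $\gamma_1$.} Since $N_*\le N_1$ and $H_1\le N_1-1$, we have $\sigma\le E(m-B)_+$. Since $E(B)=n/\kappa\ge m$, we have $E(m-B)_+\le E(B-m)_+$. Hence $\gamma_1\le1$.

\emph{The bound on $\gamma_0$.} We may assume $z<0$, so that $N_1>2H_1+2$, $N_*=N_1-1$ and $|z|\le N_1/H_1$. Then
\[
\frac{K\,v(K)_-}{m+1-K}\le|z|\frac{K(m-K)}{m(m-1)}\le\frac{|z|}2,
\]
and
\[
|z|\sigma\le\sum_{j=1}^m j\Pr(B=m-j)\frac{(H_1-1)_{j-1}}{(N_1-2)_{j-1}}\le\sum_{j=1}^m j\,2^{1-j}\Pr(B=m-j)\le\Pr(B<m).
\]
A binomial distribution with integer mean has that mean as its median (Kaas and Buhrman, 1980), and $B$ is stochastically at least Binomial$(n,m/n)$. Thus $\Pr(B\ge m)\ge1/2$, and $\gamma_0\le1/2$.
\end{proof}

\noindent Corollary \ref{cor:rare}.
\begin{proof}
Condition on the labels and use the notation above. If $z<0$, the average of $v_-$ over the test sets is at most $|z|(H_1+1)H_1/\{N_1(N_1-1)\}\le\bar v$. So the exchanges have total mass $\sum_K|\xi(K)|\le3\delta$ in all cases. Also $\delta\le\sum_j j\omega_j$, because $\omega_j>0$ requires $L\le N_1-j$. Averaging over the labels, the probability of a departure is at most
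\[
\Pr(M<m)+3E(m-M)_+\le4m\Pr(M<m).
\]
As $M$ is stochastically at least $B$, Chernoff's bound completes the proof.
\end{proof}

The proof of Proposition \ref{prop:given} needs one more lemma, in which $m\ge2$ is essential.

\begin{lemma}\label{lem:local}
Let $m\ge2$, $r\ge1$ and $|V|=r+m+1$. For each $i\in V$, let $h_i$ be a function on $V\setminus\{i\}$ with sum zero. Suppose that $g(T)\ge\sum_{l\in T\setminus\{i\}}h_i(l)$ for all $T\subset V$ of size $m+1$ and all $i\in T$. If $T$ is an SRS of size $m+1$ from $V$, then $E|g(T)|\le8m^2E\,g(T)$.
\end{lemma}

\begin{proof}
Draw distinct $i,j,l$ at random from $T$, and $l'$ from $V\setminus T$. Then $(i,j,l,l')$ is uniform over the distinct quadruples of $V$. Write $\|X\|=E|X|$, $\varepsilon=E\,g(T)$, and $\ell_i(T)$ for the sum in the hypothesis. Since $E\,\ell_i(T)=0$, we have $\|g(T)-\ell_i(T)\|=\varepsilon$. With $d_{ij}=h_i-h_j$, it follows that
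\begin{equation}\label{diff}
\|\ell_i(T)-\ell_j(T)\|=\Big\|h_i(j)-h_j(i)+\sum_{t\in T\setminus\{i,j\}}d_{ij}(t)\Big\|\le2\varepsilon .
\end{equation}
The mean of $d_{ij}$ over $V\setminus\{i,j\}$ is $\bar d_{ij}=\{h_j(i)-h_i(j)\}/(r+m-1)$. The expression in \eqref{diff} therefore has expectation $-r\bar d_{ij}$ given $(i,j)$. Hence
\[
\|\bar d_{ij}\|\le2\varepsilon,\qquad \|h_i(j)-h_j(i)\|\le2\varepsilon(r+m-1)/r\le2m\varepsilon .
\]
Applying \eqref{diff} to $T$, and to $T$ with $l$ replaced by $l'$, gives $\|d_{ij}(l)-d_{ij}(l')\|\le4\varepsilon$. Averaging over $l'$ gives $\|d_{ij}(l)-\bar d_{ij}\|\le4\varepsilon$, so that $\|h_i(l)-h_j(l)\|\le6\varepsilon$.

Passing from $h_i(l)$ to $h_l(i)$, then to $h_{l'}(i)$ and then to $h_i(l')$, we obtain $\|h_i(l)-h_i(l')\|\le(4m+6)\varepsilon$. Since $h_i$ has sum zero, averaging over $l'$ gives $\|h_i(l)\|\le(4m+6)\varepsilon$. Finally, $\|g(T)\|\le\varepsilon+m(4m+6)\varepsilon\le8m^2\varepsilon$.
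\end{proof}

\noindent Proposition \ref{prop:given}.
\begin{proof}
\emph{Necessity.} Let $w_i=1$. As in the proof of Proposition \ref{prop:rigid}, a self-weighting split requires $\pi_i\ge c$, that is, $\pi_i/(1-\pi_i)\ge m/r$. Under Sampford sampling this gives $mw_j/r\le\pi_j/(1-\pi_j)$ for all $j$, so that $\lambda(m)\le n$.

Under rejective sampling, let $J$ be the size of a Poisson sample from $U\setminus\{i\}$ with odds $mw_j/r$. Then
\[
\frac{\Pr(J=n-1)}{\Pr(J=n)}=\frac rm\cdot\frac{\pi_i}{1-\pi_i}\ge1.
\]
The distribution of $J$ is log-concave, so it has a mode at most $n-1$. A mode of a sum of independent Bernoulli variables is within 1 of its mean (Darroch, 1964). Hence $\lambda(m)=c+E(J)<n+1$.

\medskip\noindent\emph{Sufficiency.} By Lemma \ref{lem:mix}(c), it is enough to treat a rejective design with weights in $[1,\kappa]$ and $\lambda(m)\le n-8\sqrt{\kappa n\log n}$. Define $u_i\in[0,1)$ and $\Delta$ by
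\[
\frac{u_i}{1-u_i}=c(w_i-1),\qquad \Delta=n_1-\sum_{i\in U}u_i .
\]
We have $c+(1-c)u_i=mw_i/(mw_i+r)$ and $cN+(1-c)n_1=n$, so that $\Delta=\{n-\lambda(m)\}/(1-c)$. Thus $8\sqrt{\kappa n\log n}\le\Delta\le n$, which also implies $n\ge64$ and $\Delta\ge6\kappa$. For any set $D$ with $|D|\ge n_1$,
\begin{equation}\label{slack}
\sum_{l\in D}(1-u_l)\ge\Delta+\sum_{l\notin D}u_l .
\end{equation}

\emph{Duality.} Below, $A$ denotes a set of size $n_1$, and $T$ a set of size $m$ disjoint from $A$. A self-weighting split is a non-negative solution $Q$ of the linear equations
\[
\sum_{A\subset s}Q(A,s\setminus A)=p(s),\qquad \sum_TQ(A,T)\{\mathbb I(i\in T)-c\}=0\quad(i\notin A).
\]
By Farkas' lemma, a solution exists if $E\,g(s)\ge0$ for all functions $g$ and $h_A$ such that
\begin{equation}\label{dual}
\sum_{i\notin A}h_A(i)=0\qquad\text{and}\qquad g(A\cup T)\ge\ell_A(T):=\sum_{i\in T}h_A(i)
\end{equation}
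for all $A$ and $T$. Fix such functions, write $g$ for $g(s)$, and put $\eta(A)=c\sum_{i\notin A}|h_A(i)|$. Mark the sample as in \eqref{mark}, and let $P(D)$ be the probability that the unmarked set is $D$.

\emph{The event $M>m$.} Add $M-m-1$ random marked units to $D$, giving a set $A_0$ of size $n_1-1$. Given $A_0$, the other $m+1$ marked units are an SRS from $U\setminus A_0$. Lemma \ref{lem:local}, with $h_i=h_{A_0\cup\{i\}}$, gives
\begin{equation}\label{gain}
E(g;\,M>m)\ge\frac{1}{8m^2}E(g_+;\,M>m).
\end{equation}

\emph{The event $M\le m$.} Delete units from $D$ one at a time, each time with probabilities proportional to $1-u_i$, until a set of size $n_1$ remains. For $n_1\le|D|<n$, $j=n-|D|$ and $i\notin D$, formula \eqref{mark} gives
\[
P(D\cup\{i\})=P(D)\,(w_i-1)\frac j{r+j}\le P(D)\frac{u_i}{1-u_i}.
\]
By \eqref{slack}, the product of $P(D\cup\{i\})$ and the probability of deleting $i$ from $D\cup\{i\}$ is then at most $P(D)\rho(D,i)$, where
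\[
\rho(D,i)=\frac{u_i}{\Delta+\sum_{l\notin D}u_l},\qquad\sum_{i\notin D}\rho(D,i)\le1,\qquad\rho(D,i)\le\frac{c\kappa}\Delta\le c .
\]
By iteration, a deletion path ending in $A$ has probability at most $P(A)$ times the product of $\rho$ along the reversed path.

Fix $A$, $i\notin A$ and $0\le j\le m$, and sum over the reversed paths of length $m-j$. The event that $M=j$ and the deletions end in $A$ has probability at most $P(A)$. The probability that, in addition, $i$ is deleted is at most $(m-j)cP(A)$. The probability that, in addition, $i$ is marked is at most $cP(A)$, because $S$ is an SRS of $j$ out of $r+j$ units. By \eqref{dual}, $g_-\le\sum_{i\in s\setminus A}|h_A(i)|$. Since $\sum_{j=0}^m(m-j+1)\le2m^2$, we obtain
\begin{equation}\label{loss}
E(g_-;\,M\le m)\le2m^2\sum_AP(A)\,\eta(A).
\end{equation}

\emph{An event that is rare given $s$ but typical given $D=A$.} Let
\[
\Gamma=\sum_{i\in S}\frac{u_i}c-\sum_{i\in D}(1-u_i),\qquad \mathcal E=\{\Gamma\le-\Delta/2\}.
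\]
We use Bernstein's inequality: a sum of independent centred terms, each at most $b$ and with total variance at most $V$, is at least $t$ with probability at most $\exp[-t^2/\{2(V+bt/3)\}]$. The bound for sampling with replacement also holds without replacement (Hoeffding, 1963, Theorem 4).

Given $s$, the $n$ terms of $\Gamma$ are independent. Each has mean zero, is at least $-1$, and has variance $u_i(1-u_i)/c\le\kappa-1$. Hence
\begin{equation}\label{rare}
\Pr(\mathcal E\mid s)\le\exp\{-\Delta^2/(8\kappa n)\}\le n^{-8}\qquad\text{for every } s.
\end{equation}

Now condition on $D=A$, where $P(A)>0$, so that $S$ is an SRS of size $m$ from $U\setminus A$. Given also $i\in S$, the sum $X=\sum_{l\in S\setminus\{i\}}u_l/c$ has terms in $[0,\kappa]$ and mean $E(X)\le\sum_{l\notin A}u_l\le n$. By \eqref{slack}, $\Gamma\le\kappa+X-E(X)-\Delta$. So $\mathcal E$ can fail only if $X-E(X)>\Delta/3$, which has probability at most
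\[
\exp\{-\Delta^2/(20\kappa n)\}\le n^{-3}\le1/(4m^2).
\]
Multiplying by $c|h_A(i)|$ and summing over $i$ gives
\[
E\big(|\ell_A(S)|;\,\mathcal E^c\mid D=A\big)\le\eta(A)/(4m^2).
\]
On the other hand, given that a randomly chosen unit of $S$ is $i$, the mean of $\ell_A(S)$ is $h_A(i)\,r/(N_1-1)$, where $r/(N_1-1)\ge1/m$. By Jensen's inequality,
\[
E\big(\ell_A(S)_+\mid D=A\big)\ge\frac1{mN_1}\sum_{i\notin A}h_A(i)_+=\frac{\eta(A)}{2m^2}.
\]
Since $g_+\ge\ell_A(S)_+$, the last two bounds give $\eta(A)\le4m^2E(g_+;\,\mathcal E\mid D=A)$.

\emph{Conclusion.} Substituting this in \eqref{loss} and using \eqref{rare}, we have
\[
E(g_-;\,M\le m)\le8m^4E(g_+;\,\mathcal E)\le8m^4n^{-8}E(g_+).
\]
Together with \eqref{gain}, this yields
\[
E(g)\ge\Big(\frac1{8m^2}-\frac{8m^4}{n^8}\Big)E(g_+)\ge0,
\]
because $m<n$ and $n\ge8$.
\end{proof}

\noindent Corollary \ref{cor:small}.
\begin{proof}
If $m\le(1-\epsilon)n/\bar w$, then $\lambda(m)\le mN\bar w/r\le(1-\epsilon)nN/r$, so \eqref{suff} holds eventually. Conversely, \eqref{pibound} gives $\pi_{(N)}\to0$ and $\pi_{(m+1)}\le\pi_{(n)}\le\{1+o(1)\}\,n\,w_{(n)}/(N\bar w)$. The claim follows from \eqref{upper}.
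\end{proof}

\section{Details of Example \ref{ex}} \label{app:ex}

Under an SRS split, $s_2$ is a rejective sample of size 2 from $U\setminus s_1$ given $s_1$. If both training units are heavy, the products of weights over all remaining pairs sum to 26, of which the pairs containing a given heavy unit contribute 12. If both are light, these numbers are 41 and 16.

For the split of Section \ref{sec:ratio}, the labels are fixed, with $L=H=4$, $H_1=2$, $N_1=6$ and $z=0$. We find $(f_0,f_1,f_2)=(11,3,1)/96$, $\sigma=3/32$ and $E(B-2)_+=3/8$. The only non-zero exchange probability is $\gamma_1(2)=1/4$, which leads to Table \ref{tab}. The probability of an individual pair $(s_1,s_2)$ with 0, 1 or 2 light test units is proportional to
\[
(16,\,13,\,14)\ \text{ if } k=0,\qquad(3,\,\tfrac94,\,3)\ \text{ if } k=1,\qquad(1,\,1,\,1)\ \text{ if } k=2 .
\]
For $k=0$, two heavy and four light units remain. The test sets containing a given heavy unit have total $16+4\cdot13=68$, and those containing a given light unit have total $2\cdot13+3\cdot14=68$, out of 204. For $k=1$, three units of each kind remain and the distribution is symmetric in the two kinds. For $k=2$, the test set is an SRS. The conditional inclusion probability is $1/3$ in each case.

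\end{document}
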